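# Rank Through the Threshold: The Boolean Capacity of the Degree-2 Unit

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-$R$ degree-2 unit adds $R$ products of linear forms to an affine function of $n$ bits and thresholds the sum. The rank capacity theorem of *Pairs or Bits* characterizes the polynomials such a unit realizes with real factors. We extend the theory, for real factors and large $n$, to the Boolean functions it emits.

First, take a normalized pair term at inverse-polynomial distance or more from rank 2. Add a Gaussian affine part and a fixed linear form in $O(\log n)$ auxiliary inputs. With high probability, the rank needed for the resulting Boolean function obeys the same spectral condition as for polynomials, at a tolerance $2^{-n}$ that is sharp up to polynomial factors.

Second, for every $1\le R\le n/2$, rank-$R$ units emit $2^{d_R(n-O(\log n))}$ Boolean functions, where $d_R$ is the dimension of the class.

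Third, almost every degree-2 threshold function needs at least $(n-q_n)/2$ products, where $q_n\sim\sqrt{2n}$ is the constant of the generic polynomial bound. The previous lower bound was $(1/4-o(1))n$, and $\lfloor n/2\rfloor$ products always suffice.

## 1 Introduction

The degree-2 unit of *Pairs or Bits* (Anonymous, under review; below, PB) reads $x\in\{0,1\}^n$, forms
$$g(x)=\beta+w^\top x+\sum_{r=1}^R(a_r^\top x)(b_r^\top x),$$
and thresholds it. PB's Theorem 3.4 says that real factors realize a multilinear quadratic $f$, with pair-coefficient matrix $S_f$, exactly when
$$\rho(f):=\min_{D\text{ diagonal}}\operatorname{MaxIn}(S_f+D)\le R.$$
Here $\operatorname{MaxIn}$ is the larger of the numbers of positive and negative eigenvalues. PB's Corollary 3.5 then places almost every $f$ in the band $(n-q_n)/2<\rho(f)\le\lfloor n/2\rfloor$, where $q_n$ is the least integer with $\binom{q_n+1}{2}>n$.

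**The gap.** The next layer sees only the thresholded bit. An open cone of polynomials gives the same Boolean function, and the unit may use the cheapest of them. The saving can be large: PB's Proposition D.4 exhibits polynomials of rank nearly $n/2$ whose thresholds need one product. For typical threshold functions, PB's lower bound drops to $(1/4-o(1))n$ (Corollary D.3).

**Three questions.** Does a rank condition govern the emitted function? How many functions do $R$ products give? Does the threshold save a factor of two on a typical target?

**Contributions.** All three answers concern real factors and large $n$.

- **Criterion.** The rank condition survives with tolerance $2^{-n}n^{\pm O(1)}$. This holds for pair terms not too close to rank 2, with a random affine part and $O(\log n)$ auxiliary inputs (Theorem 3.3).
- **Capacity.** We determine the logarithm of the number of emitted functions with relative error $O(\log n/n)$, uniformly in the rank (Theorem 3.4).
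- **Band.** The polynomial band holds for almost all Boolean targets, except possibly at its lower endpoint. The endpoint also agrees for a density-one set of $n$ (Theorem 3.5).

## 2 Background

**Notation.** Put $N=2^n$ and $m=1+n+\binom n2$. Let $\mathcal P$ be the $m$-dimensional space of real multilinear polynomials of degree at most 2, with $\|g\|^2=\mathbb E_xg(x)^2$. The monomials in $z_i=2x_i-1$ are orthonormal, and $(g)_j$ denotes the degree-$j$ part of a function in this basis. Passing from $x$ to $z$ does not change $\rho$.

The set $\mathcal U_R=\{g\in\mathcal P:\rho(g)\le R\}$ is closed under scaling and under adding affine functions, so it absorbs BatchNorm. Write
$$h_g=\mathbf 1[g>0],\qquad T_2(n)=\{h_g:g\in\mathcal P\},\qquad \mathcal D_R(n)=\{h_g:g\in\mathcal U_R\}.$$
Subtracting a small constant removes the zeros of $g$ without changing $h_g$. Logarithms are binary.

### 2.1 Counting threshold functions

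Zuev (1989), using Odlyzko (1988), showed that there are $2^{(1+o(1))n^2}$ linear threshold functions. Kahn et al. (1995) sharpened this, and Xie (2026) obtained the asymptotic count. Baldi & Vershynin (2019) proved $\log|T_2(n)|\sim n^3/2$. Anthony (2026) matches the logarithm of the hyperplane-arrangement upper bound to an additive $O(n^2)$ at small degrees. Luh (2026) proves linear independence of random Boolean tensor powers up to the full dimension.

These results place no constraint on rank. For $\mathcal D_R(n)$, the closest result we know is the upper bound $\log|\mathcal D_R(n)|\le((2R+1)n+1)n$ of PB's Proposition D.2.

### 2.2 Low rank with a free diagonal

The dimension count behind the band is the bound of Ledermann (1937) in factor analysis. We use its exact form (Drton et al., 2007, Theorem 2): the matrices $D+\Lambda\Lambda^\top$, with $D$ positive diagonal and $\Lambda\in\mathbb R^{n\times r}$, $r\le n$, form a set of dimension
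$$\min\left\{n(r+1)-\tbinom r2,\ \tbinom{n+1}2\right\}.$$

Sign patterns on such sets can be bounded by Warren's theorem, or in terms of degree (Basu & Parida, 2024). Comparing Warren's bound with a count of $T_2(n)$ loses $O(n^2)$ bits. That corresponds to $O(n)$ dimensions, the size of the whole free diagonal, so this comparison cannot locate the edge of the band. We instead compare the two counts inside the same hyperplane arrangement.

## 3 The thresholded unit

### 3.1 The unit and its Boolean rank

**Definition 3.1 (threshold rank, rank defect).** *For $h\in T_2(n)$, let $\theta(h)$ be the least $R$ with $h\in\mathcal D_R(n)$. For $f\in\mathcal P$, let $\Delta_R(f)=\inf_{g\in\mathcal U_R}\|f-g\|$.*

The defect is a quantitative form of PB's condition. For symmetric $M$, discard up to $R$ largest positive eigenvalues and up to $R$ most negative ones. Let $\operatorname{tail}_R(M)$ be the sum of squares of the rest. It vanishes exactly when $\operatorname{MaxIn}(M)\le R$.

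**Lemma 3.2 (spectral form).** $\ \Delta_R(f)^2=\frac1{32}\inf_{D\text{ diagonal}}\operatorname{tail}_R(S_f+D)$.

### 3.2 Rank capacity after thresholding

**Theorem 3.3 (Boolean rank capacity).** *For every $A>0$ there is $C$ such that, for all large $n$, there is a linear form $t(y)$ in $k\le C\log n$ auxiliary inputs $y\in\{\pm1\}^k$ with the following property.*

*Let $f=\sum_{i<j}s_{ij}z_iz_j$ be any pair term with $\|f\|=1$ and $\Delta_2(f)\ge n^{-A}$. Draw independent standard Gaussians $\gamma_0,\dots,\gamma_n$ and put*
$$h(z,y)=\mathbf 1\Big[f(z)+\gamma_0+\sum_i\gamma_iz_i+t(y)>0\Big].$$
*With probability at least $1-1/n$, simultaneously for all $R$:*

*(a) if $\theta(h)\le R$, then $\Delta_R(f)\le n^{C}2^{-n}$;*

*(b) if $\Delta_R(f)\le n^{-C}2^{-n}$, then $\theta(h)\le R$.*

The form $t$ is explicit and does not depend on $f$. The competing unit in (a) is unrestricted, and may use the auxiliary inputs in its products.

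On this event, $\theta(h)=\rho(f)$ whenever $\Delta_{\rho(f)-1}(f)>n^C2^{-n}$. A tolerance is unavoidable by (b), since arbitrarily small perturbations raise $\rho$ above $(n-q_n)/2$.

### 3.3 How many functions a rank buys

For $0\le R\le n/2$, put
$$c_R=\binom{n-2R+1}2-n,\qquad d_R=m-\max(c_R,0)=\min\{m,\ n+1+R(2n-2R+1)\}.$$

**Theorem 3.4 (capacity at every rank).** *There is an absolute constant $C$ such that, for all large $n$ and all $1\le R\le n/2$,*
$$d_R\,(n-C\log n)\ \le\ \log|\mathcal D_R(n)|\ \le\ d_R\,n.$$

For $R=o(n)$ the capacity is $(1+o(1))(2R+1)n^2$, so PB's upper bound is asymptotically attained. For $R\sim\alpha n$ with $0<\alpha\le1/2$, it is $(2\alpha(1-\alpha)+o(1))n^3$, against that bound's $2\alpha n^3$.

### 3.4 The band after thresholding

**Theorem 3.5 (Boolean capacity band).** *For all large $n$, if $0\le R\le n/2$ and $c_R\ge n^{0.46}$, then*
$$|\mathcal D_R(n)|\le2^{-n}\,|T_2(n)|.$$
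*Consequently, all but a fraction $2^{-n}$ of the functions $h\in T_2(n)$ satisfy*
$$\frac{n-q_n}2\le\theta(h)\le\Big\lfloor\frac n2\Big\rfloor .$$
*For $n$ outside a set of density zero, the lower inequality can be taken strict.*

**Scope.** Theorems 3.4 and 3.5 involve no auxiliary inputs and no nondegeneracy assumption. Theorem 3.3 uses both. The impossibility statements apply to ternary units, while the constructions use real factors. The results are asymptotic and give no numerical guarantee at fan-in 1,152.

## 4 Conclusion

Almost every degree-2 threshold function needs $(1/2-o(1))n$ products, with the same second-order lower bound as a generic polynomial. At every positive rank, each real degree of freedom of the unit contributes $(1-o(1))n$ bits of capacity. We do not determine where in the band the typical threshold rank lies, or whether Theorem 3.3 holds without auxiliary inputs.

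## References

Anonymous. Pairs or bits: Two repairs for the binarized convolution. Under review.

M. Anthony. Logarithmic asymptotics for polynomial threshold functions. arXiv:2610.34378, 2026.

P. Baldi and R. Vershynin. Polynomial threshold functions, hyperplane arrangements, and random tensors. *SIAM J. Math. Data Sci.*, 1, 2019.

P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 20, 2019.

S. Basu and L. Parida. Bounds on the realizations of zero-nonzero patterns and sign conditions of polynomials restricted to varieties and applications. arXiv:2411.11729, 2024.

M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.*, 113, 2002.

M. Drton, B. Sturmfels, and S. Sullivant. Algebraic factor analysis: Tetrads, pentads and beyond. *Probab. Theory Related Fields*, 138, 2007.

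C. Greene and T. Zaslavsky. On the interpretation of Whitney numbers through arrangements of hyperplanes, zonotopes, non-Radon partitions, and orientations of graphs. *Trans. AMS*, 280, 1983.

G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 8, 1977.

J. Kahn, J. Komlós, and E. Szemerédi. On the probability that a random ±1-matrix is singular. *J. AMS*, 8, 1995.

N. Karmarkar, R. Karp, G. Lueker, and A. Odlyzko. Probabilistic analysis of optimum partitioning. *J. Appl. Probab.*, 23, 1986.

W. Ledermann. On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika*, 2, 1937.

K. Luh. Linear independence of random Boolean tensor powers at the dimension threshold. arXiv:2609.23858, 2026.

A. Morgan and A. Sommese. A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Appl. Math. Comput.*, 24, 1987.

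A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory A*, 47, 1988.

R. Stanley. An introduction to hyperplane arrangements. In *Geometric Combinatorics*, AMS, 2007.

X. Xie. Boolean threshold functions, neuron capacity, and memory retrieval. arXiv:2609.29756, 2026.

Yu. Zuev. Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. *Soviet Math. Dokl.*, 39, 1989.

## A Proofs of the rank criterion

**Lemma 3.2.** *Spectral truncation.* The affine part is free, and the coefficient of $z_iz_j$ in $f$ is $(S_f)_{ij}/4$. Hence $32\Delta_R(f)^2$ is the infimum of $\|S_f+D-M\|_F^2$ over diagonal $D$ and symmetric $M$ with $\operatorname{MaxIn}(M)\le R$. For fixed $D$, the Hoffman–Wielandt inequality bounds this below by $\operatorname{tail}_R(S_f+D)$. Truncating the spectral decomposition attains the bound. ∎

For Theorem 3.3 we show that the Boolean function determines its polynomial, up to scale, to precision $n^{O(1)}2^{-n}$. The nondegeneracy we need is measured by
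$$\nu(f)=\min\Big\{\|(f^2)_4\|,\ \min_b\|(bf)_3\|\Big\},$$
where $b$ ranges over homogeneous linear forms of norm 1.

**Lemma A.1 (nondegeneracy).** *A pair term of norm 1 has $\nu(f)\ge\Delta_2(f)/n$.*

*Proof.* Relabel so that $|s_{12}|\ge1/n$. Put $L_1=\sum_{i>2}s_{1i}z_i$ and $L_2=\sum_{i>2}s_{2i}z_i$. The pair part of
$$(s_{12}z_1+L_2)(z_2+L_1/s_{12})-2L_1L_2/s_{12}$$
differs from $f$ only at pairs $i,j>2$, and there by $(s_{12}s_{ij}+s_{1i}s_{2j}+s_{1j}s_{2i})/s_{12}$. The numerator is half the coefficient of $z_1z_2z_iz_j$ in $f^2$. So $\Delta_2(f)\le n\|(f^2)_4\|$.

Given $b$, relabel so that $|b_1|\ge n^{-1/2}$. The pair part of
$$\Big(z_1-\sum_{i>1}b_iz_i/b_1\Big)\Big(\sum_{i>1}s_{1i}z_i\Big)$$
differs from $f$ only at pairs $i,j>1$, and there by $1/b_1$ times the coefficient of $z_1z_iz_j$ in $bf$. So $\Delta_2(f)\le\Delta_1(f)\le\sqrt n\,\|(bf)_3\|$. ∎

**The auxiliary form.** Let $a=n^{-K}$, where the constant $K\ge16$ is chosen below. Let $L$ be least with $a2^L\ge n^2$. For each level $i=0,\dots,L$, take 14 inputs of weight $a2^i$. Write $\omega$ for the weight vector and $t(y)=\omega\cdot y$. Then $k=14(L+1)=O(K\log n)$, and $k\le n$ for large $n$.

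Let $\mathcal G=2a\mathbb Z\cap[-3n^2,3n^2]$. By binary expansion, each $u\in\mathcal G$ equals $t(y)$ for some $y$ whose level sums lie in $\{0,\pm2\}$. Each level then has at least six entries of each sign, so any six coordinates of $y$ can be prescribed. A *selection* is a map $u\mapsto y(u)$ on $\mathcal G$ with $t(y(u))=u$.

Through Proposition A.3, assume $1\le\|f\|\le2$ and $\nu(f)\ge n^{-A}$. Put
$$F(z)=f(z)+\gamma_0+\sum_i\gamma_iz_i,\qquad G(z,y)=F(z)+t(y).$$
If all $|\gamma_i|\le n$, then $|F|\le2n^2$. In that case choose, for each $z$, a point $u_z\in\mathcal G$ with $|F(z)+u_z|\le a$.

**Lemma A.2 (a quadratic small where $G$ is small).** *Suppose all $|\gamma_i|\le n$. Let $q(z,y)$ have degree at most 2 and norm 1, with $\mathbb E_zq(z,y(u_z))^2\le\eta^2$ for every selection. Then $q$ is within $n^{C_1}(\eta+a)$ of a multiple of $G$, where $C_1$ depends on $A$ but not on $K$.*

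*Proof.* Write $\approx$ for equality of numbers, or of polynomials in norm, up to $n^{O(1)}(\eta+a)$, with exponent depending only on $A$. Let $q_i,q_{ij}$ be the coefficients of $q$, and let $\xi_j$ run over all inputs, of both kinds.

A *move* is a vector $e_i-e_j$ with $i,j$ on one level, or $e_i-e_j-e_{j'}$ with distinct $j,j'$ one level below $i$. Moves are orthogonal to $\omega$. We use the following fact.

($*$) Let $b$ be indexed by the auxiliary inputs outside a set $U$ with $|U|\le3$. If $|b\cdot v|\le\tau$ for every move $v$ avoiding $U$, then $b_j=c\,\omega_j+O(\tau)$ for some $c$.

Indeed, entries on one level agree within $\tau$, and each is within $\tau$ of half an entry on the next level up. Define $c$ from the top level. The errors then sum geometrically going down.

*Step 1: derivatives along moves vanish.* For a move $v$ with support $U$, put
$$D_v=\sum_{i\in U}v_i\Big(q_i+\sum_{j\notin U}q_{ij}\xi_j\Big).$$
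Take any selection with $y_U=v_U$. Negating $y_U$ gives another selection and changes $q$ by $2D_v$. So $D_v(z,y(u_z))$ has norm at most $\eta$.

For a move $v'$ with support $U'$ disjoint from $U$, also prescribe $y_{U'}=v'_{U'}$, and then negate these coordinates. This shows that the vector $b$ of $y$-coefficients of $D_v$ has $|b\cdot v'|\le\eta$. By ($*$),
$$D_v\approx c\sum_{j\notin U}\omega_jy_j+\ell(z),$$
with $\ell$ affine and $|c|\le3$.

On the selection, the sum equals $u_z$. Hence $\ell-cF\approx0$. Its degree-2 part gives $c\approx0$, and then $\ell\approx0$. Thus every coefficient of $D_v$ is $\approx0$.

*Step 2: $q$ depends on $y$ through $t$.* By Step 1, ($*$) applies to $(q_i)_i$ and to each $(q_{ij})_{i\ne j}$, with $i$ auxiliary. So $q_i\approx b_0\omega_i$ and $q_{ij}\approx b_j\omega_i$.

Fix a top-level input $i_0$. For auxiliary $j$, symmetry gives $b_j\omega_{i_0}\approx b_{i_0}\omega_j$. Since $\omega_{i_0}\ge1$, we have $b_j\approx2\alpha\omega_j$ for a single $\alpha$. Therefore
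$$q\approx\alpha\,t(y)^2+b(z)\,t(y)+r(z),$$
with $b$ affine of constant term $b_0$, $r$ quadratic, and all coefficients at most $n^{O(1)}$.

*Step 3: the multiplier is constant.* Evaluating on a selection gives $\alpha F^2-bF+r\approx0$. The degree-4 part is $\alpha(f^2)_4$, so $\alpha\approx0$. The degree-3 part now gives $((b-b_0)f)_3\approx0$, so $b\approx b_0$. Both steps use $\nu(f)\ge n^{-A}$. Finally $r\approx b_0F$, and hence $q\approx b_0G$. ∎

Fix $K\ge16$ so that $n^{C_1}(10n^2a^{1/8}+a)<1$ for large $n$. Put
$$\delta=\frac1{Na^2},\qquad \varepsilon=\frac{\delta}{a^2}=n^{4K}2^{-n}.$$
For large $n$ we have $\delta\le a$.

**Proposition A.3 (rigidity).** *For large $n$, with probability at least $1-1/(2n)$, all $|\gamma_i|\le n$ and every quadratic $g$ with $h_g=h_G$ has a scalar multiple within $\varepsilon$ of $G$.*

*Proof; a second moment, as in number partitioning (Karmarkar et al., 1986).* Let $I_r=\mathbf 1_{[-r,r]}/(2r)$, and define
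$$\kappa_1=\frac{\mathbf 1_{(0,\delta]}-\mathbf 1_{[-\delta,0]}}{2\delta},\qquad\kappa_2=I_\delta-I_a.$$
Each kernel $\kappa$ is supported in $[-a,a]$ and has $\int\kappa=0$, $\int|\kappa|\le2$ and $|\kappa|\le1/\delta$. We claim that for every monomial $\chi$ and real $u$,
$$\mathbb E_\gamma\big(\mathbb E_z\,\chi(z)\kappa(F(z)+u)\big)^2=O(a^2).\tag{1}$$

If $z,z'$ are at Hamming distance $d\ge1$, the covariance matrix of $(F(z),F(z'))$ has eigenvalues $2d$ and $2(n+1-d)$, both at least 2. So the density $\psi$ of $(F(z)+u,F(z')+u)$ has uniformly bounded second derivatives. Since $\int\kappa=0$, when integrating against $\kappa(s)\kappa(s')$ we may replace $\psi(s,s')$ by
$$\psi(s,s')-\psi(s,0)-\psi(0,s')+\psi(0,0)=O(a^2).$$
The terms $z=z'$ contribute $O(1/(N\delta))=O(a^2)$. This proves (1).

There are at most $n^4$ monomials of degree at most 4, and $|\mathcal G|\le4n^2/a$. By Markov's inequality, except with probability $O(n^6a^{1/2})=O(n^{-2})$, we have
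$$\big|\mathbb E_z\,\chi(z)\kappa(F(z)+u)\big|\le a^{1/4}\tag{2}$$
for all these monomials, both kernels and all $u\in\mathcal G$. Assume (2) and $\max_i|\gamma_i|\le n$.

Let $h_g=h_G$, and write $g=cG+q$ with $q\perp G$. Suppose $\|q\|>\varepsilon|c|$. Rescale so that $\|q\|=1$, which gives $|c|\delta<a^2$.

Fix $y$ with $t(y)\in\mathcal G$, and put $Q(z)=q(z,y)$ and $W(z)=G(z,y)$. The absolute values of the coefficients of $Q$ sum to at most $2n$. Agreement of the signs gives $Q\ge-a^2$ where $0<W\le\delta$, and $Q\le a^2$ where $-\delta\le W\le0$. Hence
$$|Q|\,I_\delta(W)\le Q\,\kappa_1(W)+2a^2I_\delta(W).$$
By (2), $\mathbb E_zI_\delta(W)\le1/a$, and so $\mathbb E_z|Q|I_\delta(W)\le2na^{1/4}+2a$. Using $|Q|\le2n$ and applying (2) to the monomials of $Q^2$, we get
$$\mathbb E_z\,Q^2I_a(W)\le12n^2a^{1/4}.$$

For any selection, take $y=y(u)$, multiply by $2a$, and sum over $u\in\mathcal G$. This gives
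$$\mathbb E_z\,q(z,y(u_z))^2\le96n^4a^{1/4}.$$
By Lemma A.2 and the choice of $K$, $q$ is at distance less than 1 from $\mathbb RG$. This contradicts $q\perp G$ and $\|q\|=1$.

So $\|q\|\le\varepsilon|c|$. Since $h_G$ is not identically zero, $g\ne0$, and thus $c\ne0$. Therefore $\|g/c-G\|\le\varepsilon$. ∎

**Theorem 3.3.** *Rigidity for (a), a margin for (b).* By Lemma A.1, Proposition A.3 applies with $A+1$ in place of $A$. If a rank-$R$ unit computes $h$, then some rank-$R$ polynomial lies within $\varepsilon$ of $G$. Deleting the $y$-coordinates from its factors and keeping the pair part gives $\Delta_R(f)\le\varepsilon$. This is (a).

Each value $G(z,y)$ has density at most 1. So with probability at least $1-1/(2n)$, all $2^{n+k}$ values exceed $2^{-n-k}/(4n)$ in modulus. Under the hypothesis of (b), some $g\in\mathcal U_R$ has
$$\max_z|f-g|\le\sqrt m\,\|f-g\|\le2\sqrt m\,n^{-C}2^{-n}.$$
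Since $2^k=n^{O(K)}$, replacing $f$ by $g$ changes no sign once $C$ is large. ∎

## B Proof of the capacity formula

**Theorem 3.4, upper bound.** *A parametrization without redundancy.* Warren's bound, in the form of Bartlett et al. (2019, Lemma 17), says that $N$ polynomials of degree at most 3 in $d\le N$ variables have at most $2(6eN/d)^d$ patterns of positivity.

A symmetric matrix of rank at most $2R$ can be written $W^\top BW$, where $B$ is symmetric of order $2R$ and some $2R$ columns of $W$ form the identity. There are at most $2^n$ choices of those columns. For each choice, this gives a cubic parametrization with $n+1+R(2n-2R+1)$ parameters, the affine part included. If that number exceeds $m$, use the $m$ coefficients instead. As $d_R\ge n+1$, for large $n$ we obtain
$$|\mathcal D_R(n)|\le2^{n+1}(6eN/d_R)^{d_R}\le N^{d_R}.$$

**Theorem 3.4, lower bound.** *A packing, then rigidity.* Let $\Phi$ send the $2Rn$ factor entries to the pair part of $\sum_r(a_r\cdot z)(b_r\cdot z)$. The complex substitution $a_r=\lambda_r+i\lambda_r'$, $b_r=\lambda_r-i\lambda_r'$ turns $\Phi$ into the off-diagonal part of $2\Lambda\Lambda^\top$, where $\Lambda$ has $2R$ columns. By the theorem of Drton et al., the generic Jacobian rank of $\Phi$ is therefore $d=d_R-n-1$. Fix a nonzero $d\times d$ minor $J$ of the Jacobian. It is a homogeneous integer polynomial of degree $d$.

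The pair term
$$f_0=z_1z_2+z_3z_4=\tfrac12(z_1+z_2+z_3-z_4)(z_1+z_2-z_3+z_4)$$
has $\|f_0\|=\sqrt2$ and $\nu(f_0)\ge1$. Take the parameter box of half-width $\zeta=n^{-4}$ centred at this factorization, with the other factors centred at zero. On it, $\|\Phi-f_0\|=O(n^{-3})$ and $\max_z|\Phi-f_0|=O(n^{-2})$. So every $f$ in its image has $1\le\|f\|\le2$ and $\nu(f)\ge1/2$. Proposition A.3 applies to all of them with $A=1$.

We next bound the volume of the image from below. Rescale the box to $[-1,1]^{2Rn}$. Then $J$ has a top-degree monomial $s^\alpha$ with coefficient at least $\zeta^d$ in modulus. The product $\prod_iP_{\alpha_i}(s_i)$ of Legendre polynomials is bounded by 1 and orthogonal to every other monomial of degree at most $d$. Moreover,
$$\mathbb E\,s^jP_j(s)=\frac{2^j(j!)^2}{(2j+1)!}\ge6^{-j}.$$
So the mean of $|J|$ on the box is at least $(\zeta/6)^d$.

Fix the variables outside the minor so that this bound persists for the mean over the remaining $d$. The resulting quadratic map, onto the $d$ coefficients in the minor, has at most $2^d$ nonsingular preimages per point by Bézout's theorem. By the area formula, its image has volume at least
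$$2^{-d}(2\zeta)^d(\zeta/6)^d=(\zeta^2/6)^d.$$

Put $\varepsilon'=n^3\varepsilon$. A set of volume $V$ in $\mathbb R^j$ contains at least $V/(2\varepsilon')^j$ points that are $\varepsilon'$-separated in the maximum norm. Choose such a family of pair terms $f$. For each $f$, the event of Proposition A.3 has Lebesgue measure at least $1/2$ in $\mathbb R^{n+1}$, so choose such a family of $\gamma$ inside it. Altogether we obtain at least
$$\tfrac12(\zeta^2/6)^d(2\varepsilon')^{-d_R}=2^{d_R(n-O(\log n))}$$
polynomials $G$ of rank at most $R$, pairwise at distance at least $\varepsilon'$.

If two of them had the same threshold function, then $\|G_1-\lambda G_2\|\le\varepsilon$ for some $\lambda$. Their common part $t$ forces $|1-\lambda|\le\varepsilon$. Since $\|G_2\|=O(n^2)$, this gives $\|G_1-G_2\|<\varepsilon'$, a contradiction. Hence
$$\log|\mathcal D_R(n+k)|\ge d_R(n-O(\log n)).$$

Finally, apply this with $n'=n-O(\log n)$ chosen so that $n'+k\le n$, and with $R'=\min(R,\lfloor n'/2\rfloor)$. Both expressions in the minimum defining $d_R$ lose at most a factor $1-O(\log n/n)$. ∎

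## C Proof of the Boolean band

Let $\phi(x)=(1,x_i,x_ix_j)\in\mathbb Z^m$. A *flat* is the set of cube points whose vectors $\phi(x)$ lie in a given subspace. Its *corank* is $m$ minus the dimension of the span of these vectors. Let $\mu(E)$ be the absolute value of the Möbius function from $\emptyset$ to $E$ in the lattice of flats, and let $W_s$ be the sum of $\mu(E)$ over flats of corank $s$.

The functions in $T_2(n)$ correspond to the chambers cut out in $\mathcal P$ by the hyperplanes $g(x)=0$. Put $T=|T_2(n)|$. We use three classical facts (see Stanley, 2007).

- **Zaslavsky's theorem.** $T=\sum_E\mu(E)$, and each $\mu(E)\ge1$.
- **The broken-circuit theorem.** Order the cube. Then $\mu(E)$ counts the bases $x^{(1)}>\dots>x^{(j)}$ of $E$ in which each $x^{(i)}$ is least in the flat spanned by $x^{(1)},\dots,x^{(i)}$. We call these NBC bases.
- **Weisner's identity.** For $x\in E$, $\mu(E)$ is the sum of $\mu(E')$ over the flats $E'\subset E$ of rank one less that omit $x$.

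We also use that a nonzero multilinear quadratic, over any field, vanishes on at most $3/4$ of the cube.

The proof bounds $|\mathcal D_R(n)|$ by the $W_s$ with $s\ge c_R$, and then shows that these are negligible against $T$.

### C.1 Chambers that contain a low-rank polynomial

**Lemma C.1.** *If $c_R>0$, then $|\mathcal D_R(n)|\le n\sum_{s\ge c_R}(21\sqrt n)^{n+s}\,W_s$.*

*Proof; nearest points, broken circuits and Bézout.* Let $\mathcal V=\mathrm{Sym}_n\times\mathbb R^{n+1}$, of dimension $m+n$. Let $\pi:\mathcal V\to\mathcal P$ send $(M,w,\beta)$ to $\beta+w^\top x+\sum_{i<j}M_{ij}x_ix_j$.

Let $\Sigma_k\subset\mathcal V$ be the manifold on which $M$ has nullity $k$. Its codimension is $\binom{k+1}2$. The set $V=\bigcup_{k\ge n-2R}\Sigma_k$ is closed, has at most $n$ strata, and satisfies $\mathcal U_R\subset\pi(V)$.

*General position.* Put $g_v=\pi(v)+g_*$, with $g_*$ so small that every chamber meeting $\mathcal U_R$ contains some $g_v$ with $v\in V$. For a flat $E$ of corank $s$, the affine space $L_E=\{v:g_v|_E=0\}$ has dimension $n+s$. By Sard's theorem, choose $g_*$ so that every $L_E$ is transverse to every $\Sigma_k$. Then $V\cap L_E$ is empty unless $s\ge c_R$.

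Choose a centre $o$ so that $\psi(v)=|v-o|^2$ has two properties:

1. Its critical points on each $\Sigma_k\cap L_E$ are nondegenerate.
2. For flats $E'\subsetneq E$, no critical point on $\Sigma_k\cap L_{E'}$ lies in $L_E$.

Almost every $o$ works. The first property is standard for distance functions. A centre violating the second lies in the image of the normal bundle of $\Sigma_k\cap L_{E'}$ restricted to the smaller manifold $\Sigma_k\cap L_E$. That restricted bundle has dimension less than $\dim\mathcal V$.

*From a chamber to a critical point.* Take a chamber meeting $\mathcal U_R$, with signs $\sigma_x$. Let $v$ minimize $\psi$ on
$$\{v\in V:\sigma_xg_v(x)\ge0\text{ for all }x\}.$$
Say $v\in\Sigma_k$, and let $E$ be the zero set of $g_v$, which is a flat.

By transversality, the values of $g_v$ on a basis of $E$ extend to local coordinates on $\Sigma_k$. The active constraints are linear in these coordinates. Farkas' lemma gives $\lambda_x\ge0$ with
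$$d\psi=\sum_{x\in E}\lambda_x\sigma_x\,dg_v(x)\quad\text{on }T_v\Sigma_k.$$
So $v$ is critical on $\Sigma_k\cap L_E$, and it determines the vector $\xi=\sum_{x\in E}\lambda_x\sigma_x\phi(x)$. By property 2, $\xi$ lies in the span of no proper subflat of $E$.

*At most $\mu(E)$ chambers lead to $v$.* This is a form of the count of Greene & Zaslavsky (1983). The point $v$ determines the signs outside $E$. Fix numbers $\epsilon_x>0$ decreasing sufficiently fast along the order of the cube. Minimize $\langle\xi,g\rangle$ over the restrictions $g$ of quadratics to $E$, subject to $\sigma_xg(x)\ge\epsilon_x$ for $x\in E$.

This linear program is feasible, pointed and bounded below, so it has an optimal vertex. Let $B$ be the set of tight constraints there, which spans $E$. No $x\in E$ lies in the span of the members of $B$ larger than $x$, since then $|g(x)|<\epsilon_x$. Hence $B$ is an NBC basis.

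By optimality, $\xi$ is a nonnegative combination of the $\sigma_x\phi(x)$ with $x\in B$. No coefficient vanishes, because $\xi$ lies in the span of no proper subflat. Thus $\xi$ and $B$ determine the signs on $B$, then the vertex $g$, and then all signs on $E$.

*Counting critical points.* The critical set on $\Sigma_k\cap L_E$ is discrete and semialgebraic, hence finite. After a generic change of basis of $\mathbb R^n$, the kernel of $M$ at each critical point is the column span of $X=\binom{I_k}{Y}$. The lower right block of $M$, of order $n-k$, is then invertible.

Impose the last $n-k$ rows of $MX=0$ and the upper triangle of its first $k$ rows. The former equations solve for $Y$, and the latter make the Schur complement vanish. By transversality, they locally define $\Sigma_k\cap L_E$ with Jacobian of full rank. So each critical point gives a nonsingular solution of the Lagrange system.

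The unknowns of that system form three groups:

- $v\in L_E$, of size $d=n+s$;
- $Y$, of size $d'=k(n-k)$;
- the multipliers, of size $d''=d'+\binom{k+1}2$.

By the multihomogeneous Bézout theorem (Morgan & Sommese, 1987), the number of nonsingular solutions is at most the coefficient of $t_1^dt_2^{d'}t_3^{d''}$ in
$$(t_1+t_2)^{d''}(t_1+t_3)^{d'}(t_1+t_2+t_3)^d.$$
Choosing first the factors that supply $t_1$ bounds this coefficient by $2^d\binom{d+d'+d''}{d}$. We have $d'+d''\le2nk$ and $d\ge n$, and $k\le\sqrt{2d}$ when the intersection is nonempty. The count is therefore at most
$$\big(2e(1+2\sqrt{2n})\big)^d\le(21\sqrt n)^d.$$
Summing over $k$ and $E$ proves the lemma. ∎

### C.2 Biased quadratics modulo a large prime

We use the Fourier method of Halász (1977) and Kahn et al. (1995), together with the dissociated-set device familiar from Chang (2002).

Fix a prime $p$ with $\log p=n^{0.1}+O(1)$. Put $\ell=\lceil n^{0.6}\rceil$ and $\tau=2^{(1-\ell)/2}$. For a multilinear quadratic $q$ over $\mathbb F_p$, define
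$$b(q)=\big|\mathbb E_xe^{2\pi iq(x)/p}\big|,\qquad\alpha(q)=\frac1p\sum_{\lambda\in\mathbb F_p}b(\lambda q).$$
Then $\alpha(q)\ge1/p$ and $\alpha(q)\ge\Pr[q(x)=0]$. For nonconstant $q$, Cauchy–Schwarz gives
$$\alpha(q)^2\le\Pr[q(x)=q(x')]\le3/4.$$
Call $q$ *biased* if $b(q)>\tau$. Let $\Gamma$ be the set of nonconstant $q$ with a biased nonzero multiple.

**Lemma C.2.** *For large $n$, $\sum_{q\in\Gamma}\alpha(q)^m\le2^{-m/10}$.*

*Proof.* For $u\in\mathbb F_p$, let $|u|$ be the distance from $u/p$ to the nearest integer. For a vector $u$, put $|u|^2=\sum_i|u_i|^2$.

*Templates.* Let $S$ be the pair matrix of $q$. Call $J\subset[n]$ *spread* if $|Sc|^2\ge\ell$ for every nonzero $c\in\{0,\pm1\}^n$ supported on $J$. Subsets of spread sets are spread.

Suppose $J$ is spread and has size $\ell$. Cauchy–Schwarz in the variables outside $J$ gives
$$b(q)^2\le\mathbb E_{y,y'\in\{0,1\}^J}\prod_{i\notin J}\Big|\cos\frac{\pi(S(y-y'))_i}{p}\Big|\le2^{-\ell}+e^{-3\ell}\le\tau^2.$$
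Here we used $|\cos(\pi u/p)|\le e^{-4|u|^2}$, and that the rows in $J$ contribute at most $\ell/4$ to $|Sc|^2$.

So for biased $q$, a maximal spread set $J$ has size less than $\ell$. By maximality, every other column of $S$ is a $\{0,\pm1\}$-combination of the columns in $J$, plus an error $u$ with $|u|^2<\ell$. Dropping these errors gives a matrix that we call a *template*. There are at most
$$2^n(3p)^{\ell n}=2^{O(n^{1.7})}$$
templates. Outside $O(\ell n)$ exceptional positions, $S$ is within $1/6400$ of its template.

*Bohr sets.* For $q\in\Gamma$, let $\Lambda=\{\lambda:\lambda q\text{ is biased}\}$ and $H=\#\Lambda$. Then $\alpha(q)\le H/p+\tau\le2H/p$.

By Parseval, at most $4p/H$ residues $u$ have $\mathbb E_{\lambda\in\Lambda}\cos(2\pi\lambda u/p)\ge1/2$. For any other $u$, at most a fraction $0.88$ of the $\lambda\in\Lambda$ satisfy $|\lambda u|\le1/8$. Random sampling therefore gives $\Lambda'\subset\Lambda$ of size $O(\log p)$ such that
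$$B_1=\{u:|\lambda u|\le1/8\text{ for all }\lambda\in\Lambda'\}$$
has at most $4p/H$ elements. Include a nonzero element in $\Lambda'$, so that $B_1\ne\mathbb F_p$.

Define $B$ in the same way with $1/3200$ in place of $1/8$. Its 400-fold sumset lies in $B_1$, so the Cauchy–Davenport theorem gives $\#B\le1+p/(100H)$. Either $\#B=1$, or $\#B\le p/(50H)$. In both cases
$$\alpha(q)\,\#B\le0.9.\tag{3}$$

*Counting.* Record for $q$ the following data:

- the set $\Lambda'$, and a template for each $\lambda q$ with $\lambda\in\Lambda'$;
- the $O(n^{1.7})$ positions that are exceptional for one of these templates, and the entries of $S$ there;
- the affine part of $q$.

There are $2^{O(n^{1.8})}$ records. Two polynomials with the same record differ, in each unrecorded coefficient, by an element of $B$. So a record accounts for at most $(\#B)^m$ polynomials, and by (3) it contributes at most $0.9^m$ to the sum. Finally, $2^{O(n^{1.8})}0.9^m\le2^{-m/10}$ for large $n$. ∎

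### C.3 The weight of the flats

We first need a lower bound on $T$. As in Zuev (1989) and Baldi & Vershynin (2019), it comes from counting flats.

**Lemma C.3.** $\ T\ge2^{-O(n^{1.9})}N^m/m!$.

*Proof.* Put $r=\lceil3n/\log p\rceil=O(n^{0.9})$ and $j=m-r$. Draw $j+1$ independent uniform cube points $x^{(i)}$. We claim that they are distinct with linearly dependent vectors $\phi(x^{(i)})$ only with probability $o(1/N)$.

A real dependency yields a primitive integer one, and hence a nonzero relation $\sum_ic_i\phi(x^{(i)})=0$ over $\mathbb F_p$. For distinct points, its support has size $w\ge3$.

*Supports of size $w\le n$.* Restrict the all-ones vector and the $n$ coordinate columns to the support. These vectors of $\mathbb F_p^w$ are orthogonal to each other and to themselves under the nondegenerate form $\sum_ic_iu_iu_i'$. So they span a space of dimension at most $\lfloor w/2\rfloor$.

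Such a space contains at most a fraction $2^{-\lceil w/2\rceil}$ of $\{0,1\}^w$. A union bound over supports and over spanning sets of columns gives probability at most
$$\sum_{w=3}^n(mn)^w\,2^{-\lceil w/2\rceil(n-w/2)}=o(1/N).$$

*Supports of size $w>n$.* By Fourier inversion, the expected number of such relations is at most
$$p^{-m}\sum_q\ \sum_{c:\,\#\operatorname{supp}c>n}\ \prod_ib(c_iq).$$
The constant $q$ contribute at most $p^{2-r}$. The $q\in\Gamma$ contribute at most
$$p^{-m}\sum_{q\in\Gamma}(p\alpha(q))^{j+1}\le\sum_{q\in\Gamma}\alpha(q)^m.$$
The remaining $q$ contribute at most $\sum_{w>n}(mp\tau)^w$. All three quantities are $o(1/N)$, which proves the claim.

Suppose the first $j$ points are distinct, but are dependent or span a further cube point. Then the last point produces the event of the claim with probability at least $1/N$. Hence all but an $o(1)$ fraction of the $j$-subsets of the cube are flats. By Zaslavsky's theorem, $T\ge\frac12\binom Nj\ge\frac14N^{-r}N^m/m!$. ∎

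**Theorem 3.5.** *Weisner's identity on most flats, Lemma C.2 on the rest.* For a flat $E$ of corank $s$, reduce modulo $p$ the lattice of integer quadratics vanishing on $E$. This lattice is saturated, so its reduction $\mathcal Q_E$ has dimension $s$.

Call a nonempty flat *good* if $\mathcal Q_E\cap\Gamma=\emptyset$, and *bad* otherwise. Every flat containing a good flat is good. Let $W_s'$ and $W_s''$ be the good and bad parts of $W_s$.

*Good flats.* If $E$ is good, $\mathcal Q_E$ contains no nonzero constant, so none of its nonzero elements is biased. Fourier inversion gives
$$\frac{|E|}N\le p^{-s}\sum_{q\in\mathcal Q_E}b(q)\le p^{-s}+\tau.$$

Summing Weisner's identity over $x\in E$ gives
$$|E|\,\mu(E)=\sum_{E'}\mu(E')\,|E\setminus E'|,$$
where $E'$ runs over the flats covered by $E$. The flats covering a fixed $E'$ partition its complement, which has at least $N/4$ points. Summing over the good $E$ of corank $s-1$ therefore yields
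$$W_s'\le4(p^{1-s}+\tau)\,W_{s-1}'.$$

Let $s_0=\lceil n^{0.46}\rceil$. For large $n$ we have $\tau\le p^{-s_0}$. Since $W_0'\le T$, it follows for $s\ge s_0$ that
$$W_s'\le T\,8^{s_0}p^{-s_0(s_0-1)/2}\,(8p^{-s_0})^{s-s_0}.$$
Now $(21\sqrt n)^{n+s_0}=2^{O(n\log n)}$, while $s_0^2\log p\sim n^{1.02}$. Hence
$$\sum_{s\ge s_0}(21\sqrt n)^{n+s}\,W_s'\le2^{-(1/2-o(1))n^{1.02}}\,T.\tag{4}$$

*Bad flats.* The number $\mu(E)$ is at most the number of bases of $E$. Every basis of a bad flat lies in the zero set of some $q\in\Gamma$. By Lemma C.2 and $\alpha(q)\ge1/p$,
$$W_s''\le\sum_{q\in\Gamma}\frac{(\alpha(q)N)^{m-s}}{(m-s)!}\le2^{-m/10}\Big(\frac{pm}N\Big)^s\frac{N^m}{m!}.$$
With Lemma C.3, this gives
$$\sum_s(21\sqrt n)^{n+s}\,W_s''\le2^{-m/20}\,T.\tag{5}$$
The empty flat contributes $(21\sqrt n)^{n+m}=2^{O(n^2\log n)}$, whereas $T=2^{\Theta(n^3)}$.

If $c_R\ge n^{0.46}$, then $c_R\ge s_0$. Lemma C.1, with (4) and (5), now gives $|\mathcal D_R(n)|\le2^{-n}T$ for large $n$.

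*The band.* If $R<(n-q_n)/2$, then $n-2R\ge q_n+1$, and so
$$c_R\ge\binom{q_n+2}2-n>q_n+1>\sqrt{2n}.$$
Applying the bound to the largest such $R$ gives the lower inequality. The upper inequality is PB's Corollary 3.5(a).

If $R=(n-q_n)/2$ is an integer, then $c_R$ is the distance from $n$ to the next larger triangular number. Consecutive triangular numbers near $n$ are about $\sqrt{2n}$ apart. So $c_R\ge n^{0.46}$ outside a set of $n$ of density zero, and for those $n$ the endpoint is excluded as well. ∎
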